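# Certifiable basins of attraction for control systems based on wide Gaussian echo state networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a basin of attraction can be certified when the plant model is an echo state network with $\nu\to\infty$ neurons, a common odd sigmoid, and Gaussian weights of gain $g<1$. We compute exact feasibility thresholds for the linear matrix inequalities (LMIs) of La Bella, Farina, D'Amico and Zaccarian. For $g>1/\sqrt2$, with high probability, these LMIs certify only balls of bounded radius, whatever the readout and the linear controller. We then propose an analysis LMI that lets a prescribed number of neurons leave the narrowed sector. It certifies a radius of order $(\nu/\log\nu)^{1/4}$ for all loops with uniformly stable linearization. For the uncontrolled network with $g>1/\sqrt2$, the exponent $1/4$ is sharp for this LMI. If negatively spiked sparse principal component analysis (PCA) is hard, no polynomial-time method improves the exponent.

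## 1 Introduction

Echo state networks (ESNs) are attractive plant models because their recurrent matrix $W$, the reservoir, is drawn at random and only a linear readout is trained (Jaeger 2001). Their use in control calls for a stability certificate that can be checked on the network actually drawn.

Global conditions include the norm test $\|W\|<1$, its diagonally scaled version (Buehner and Young 2006), and LMIs from absolute stability and contraction theory (Barabanov and Prokhorov 2002; Gokhale et al. 2026). For wide random reservoirs, the norm test stops at spectral radius $1/2$ (Zhang et al. 2012). Regional conditions rely on generalized sectors (Gomes da Silva and Tarbouriech 2005), local sectors (Yin et al. 2022), or polynomial constraints (Junnarkar et al. 2026).

La Bella et al. (2024) give two regional conditions for sigmoidal networks, based on an auxiliary function and on sector narrowing. Ravasio et al. (2025) develop an incremental version of the latter. La Bella et al. test their conditions on an ESN with integral action, maximize the ball inscribed in the certified ellipsoid, and report numerical difficulties for the first condition as the reservoir grows.

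This suggests a question that, to our knowledge, has not been studied. *How does the certified radius scale with the width $\nu$ of a typical reservoir, and what is the best scaling available to an efficient test?* For Gaussian weights of gain $g<1$ and a common odd sigmoid, we obtain the following answers, with probability tending to one.

- The global LMI has threshold $g=1/\sqrt2$. The auxiliary-function LMI has an explicit threshold, about $0.864$ for $\tanh$. Below its threshold each LMI is feasible for the uncontrolled reservoir, and above it no linear controller makes it feasible.
- For $g>1/\sqrt2$, both regional conditions certify only a radius $O(1)$.
- A new LMI, which contains sector narrowing, certifies a radius of order $(\nu/\log\nu)^{1/4}$ whenever the linearized loop is stable uniformly in $\nu$.
- For the uncontrolled reservoir with $g>1/\sqrt2$, this LMI cannot exceed $O(\nu^{1/4})$. Under a hardness conjecture for sparse PCA, no polynomial-time test reaches $\nu^{1/4+\varepsilon}$.

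Three ingredients are borrowed. The thresholds use a resolvent formula of Haagerup et al. (2010). The entrywise bounded multipliers come from the sparse PCA relaxation of d'Aspremont et al. (2007). The reduction adapts the planting technique of Bandeira et al. (2020), starting from the testing problem that Ding et al. (2021) used for restricted isometry certification. Here the planted object is an exact equilibrium of a nonlinear system.

Section 2 states the problem and derives the thresholds. Section 3 studies the existing regional conditions and the new one. Section 4 treats computational limits, and Section 5 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $M_{i,:}$ is row $i$ of $M$, and $\operatorname{Re}M=(M+M^*)/2$. A vector is $s$-sparse if it has at most $s$ nonzero entries. We set $\|f\|_{[s]}=\max u^\top f$ and $\|M\|_{[s]}=\max u^\top Mu'$, with maxima over $s$-sparse unit vectors. For $S\succ0$, the *inradius* of $\mathcal E(S)=\{x:x^\top S^{-1}x\le1\}$ is $\lambda_{\min}(S)^{1/2}$. "W.h.p." means with probability tending to one as $\nu\to\infty$. Constants never depend on $\nu$.

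## 2 Problem statement

### 2.1 Plant model

Consider the closed loop

$$x_s^+=\sigma(Wx_s+\Gamma Kx),\qquad x_c^+=A_cx,\qquad x=(x_s,x_c)\in\mathbb R^n, \tag{1}$$

where $x_s\in\mathbb R^\nu$ is the reservoir state and $x_c$ is the controller state. The matrix $\Gamma\in\mathbb R^{\nu\times m}$ collects the input and output-feedback weights. The readout and the controller gains are absorbed in $K$ and $A_c$. This covers the integral scheme of La Bella et al. (2024) with zero reference. The case $n=\nu$, $K=0$ is called the *free reservoir*.

**Assumption 1.** All neurons apply the same odd, nondecreasing, 1-Lipschitz function $\sigma$, with $\sigma'(0)=1$ and $|\sigma|\le1$.

**Assumption 2.** The entries of $W$ and $\Gamma$ are independent, with laws $\mathcal N(0,g^2/\nu)$ and $\mathcal N(0,1/\nu)$, respectively. The gain $g\in(0,1)$ and the integer $m$ are fixed.

The order $n$ and the matrices $K,A_c$ may depend arbitrarily on $(W,\Gamma)$. With $q(y)=y-\sigma(y)$, system (1) becomes

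$$x^+=Ax+Bq(y),\quad y=Cx,\qquad C=[W\ \ 0]+\Gamma K,\quad A=\begin{bmatrix}C\\A_c\end{bmatrix},\quad B=\begin{bmatrix}-I\\0\end{bmatrix}. \tag{2}$$

The function $q$ is odd and 1-Lipschitz. The ratio $q(y)/y$ lies in $[0,1]$, tends to $0$ at the origin, and tends to $1$ at infinity. For $h>0$, let $\bar y(h)\in(0,\infty)$ be the largest number such that $|q(y)|\le|y|/(1+h)$ for $|y|\le\bar y(h)$. Then $\bar y$ is nonincreasing and

$$\tfrac{h}{1+h}\,\bar y(h)\le\sigma(\bar y(h))\le1. \tag{3}$$

### 2.2 Available stability conditions

For $S\succ0$ and diagonal $U\succ0$, define

$$\Phi(S,U,X)=\begin{bmatrix}S&-X^\top&SA^\top\\-X&2U&UB^\top\\AS&BU&S\end{bmatrix}.$$

La Bella et al. (2024) prove that

$$\Phi(S,U,CS)\succ0 \tag{G}$$

implies global exponential stability. They also show that $\mathcal E(S)$ lies in the basin of attraction under either of the next two conditions.

The *auxiliary-function condition* uses a constant $\theta\in(0,1)$ such that $\mathrm{sat}-\sigma$ belongs to the sector $[0,\theta]$. It requires, for some $L$ and diagonal $U'\succ0$,

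$$\begin{bmatrix}S&-(CS+L)^\top&-\theta SC^\top&SA^\top\\-(CS+L)&2U&0&UB^\top\\-\theta CS&0&2U'&U'B^\top\\AS&BU&BU'&S\end{bmatrix}\succ0,\qquad L_{i,:}S^{-1}L_{i,:}^\top\le1\quad\forall i. \tag{A}$$

The *sector narrowing condition*, after a diagonal congruence and a rescaling of $U$, requires, for some $H=\operatorname{diag}(h_i)\succ0$,

$$\Phi\big(S,U,(I+H)^{-1}CS\big)\succ0,\qquad C_{i,:}SC_{i,:}^\top\le\bar y(h_i)^2\quad\forall i. \tag{N}$$

### 2.3 Properties of Gaussian reservoirs

One function of the gain governs all three conditions. Set $h_\star(g)=0$ for $g\le1/\sqrt2$. For $g\in(1/\sqrt2,1)$, define it parametrically by

$$g=\frac{\sqrt{2(1+t^2)}}{2-t+t^2},\qquad h_\star=\frac{t\,(2-t+t^2)}{(1-t)^3},\qquad t\in(0,1). \tag{4}$$

The derivative of the first expression has the sign of $1-t^3$. Hence $h_\star$ increases from $0$ to $\infty$ as $g$ goes from $1/\sqrt2$ to $1$. Write $R=(I-W)^{-1}$.

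**Lemma 1.** *Under Assumption 2, the following hold.*

(a) *There are constants $a_0$ and $\rho_0<1$ such that w.h.p. $\|W^j\|\le a_0\rho_0^j$ for all $j\ge0$. Moreover, $\mathbb E(\operatorname{tr}W^j)^2\le(2j-1)!!$ for $j\ge1$.*

(b) *If $h>h_\star(g)$, or if $h=0$ and $g<1/\sqrt2$, then w.h.p. $\operatorname{Re}[(I-zW)^{-1}]+hI\succ0$ for all $|z|=1$.*

(c) *If $0<h<h_\star(g)$, there is $\alpha\in(0,1)$ such that w.h.p. $\operatorname{Re}R$ has at least $\alpha\nu$ eigenvalues below $-h$.*

**Proof of Lemma 1.** We use two published facts.

First, the norm and normalized trace of each polynomial in $(W,W^\top)$ converge to those of the same polynomial in $(g\mathsf c,g\mathsf c^*)$, where $\mathsf c$ is a standard circular operator (Schultz 2005). In particular, extreme eigenvalues and empirical spectral laws of Hermitian polynomials converge.

Second, $\mathsf c$ is rotation invariant and has spectral radius one. For $\lambda>1$, the lower edge $\varsigma(\lambda)$ of the singular value law of $\lambda-\mathsf c$ satisfies

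$$\varsigma(\lambda)^2=\frac{8\lambda^4+20\lambda^2-1-(8\lambda^2+1)^{3/2}}{8\lambda^2}$$

(Haagerup et al. 2010, Section 2 and Proposition 2.7).

Some power of $g\mathsf c$ has norm below one, which gives the first claim in (a) by submultiplicativity. For the second, apply Wick's formula. Each of the $(2j-1)!!$ pairings produces a directed graph with $j$ edges in which every vertex has an outgoing edge. It has at most $j$ free indices and so contributes at most $g^{2j}$.

For $h>0$, put $\epsilon=1/(2h)$ and $M_z=(1+\epsilon)I-zW$. Then

$$(I-zW)^*\big(\operatorname{Re}[(I-zW)^{-1}]+hI\big)(I-zW)=h\,(M_z^*M_z-\epsilon^2I). \tag{5}$$

The least singular value of $M_z$ converges to $g\varsigma(\lambda)$, where $\lambda=(1+\epsilon)/g$. The convergence is uniform on $|z|=1$, because this value is $\|W\|$-Lipschitz in $z$.

Parametrize $\lambda>1$ decreasingly by $\sqrt{8\lambda^2+1}=1+t+1/t$, with $t\in(0,1)$. This gives

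$$\lambda=\frac{(1+t)\sqrt{1+t^2}}{2\sqrt2\,t},\qquad \varsigma=\frac{(1-t)^3}{2\sqrt2\,t\sqrt{1+t^2}},\qquad \lambda-\varsigma=\frac{2-t+t^2}{\sqrt{2(1+t^2)}}.$$

Thus $\lambda-\varsigma(\lambda)$ increases from $1$ to $\sqrt2$. The quantity $g\varsigma-\epsilon=1-g(\lambda-\varsigma)$ therefore increases with $h$, and it is always positive if $g\le1/\sqrt2$. Otherwise it vanishes at $h=(\lambda-\varsigma)/(2\varsigma)=h_\star(g)$.

For $h>h_\star$, identity (5) proves (b). For $h<h_\star$, the limiting singular value law of $M_1$ has positive mass below $\epsilon$, and (c) follows because congruence preserves inertia. For $h=0$, the left side of (5) is $I-\operatorname{Re}(zW)$, and $\|\operatorname{Re}(zW)\|\to\sqrt2\,g$ uniformly in $z$. □

The next lemma is a standard concentration estimate. Let $\epsilon_s=\sqrt{(s/\nu)\log(e\nu/s)}$, where $1\le s\le\nu$ may depend on $\nu$.

**Lemma 2.** *Let $M\in\mathbb R^{\nu\times\nu}$ and $f\in\mathbb R^\nu$ be random, with norms $O(1)$ w.h.p. Then w.h.p.:*

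(a) *$\|M-\frac{\operatorname{tr}M}{\nu}I\|_{[s]}=O(\epsilon_s)$, if the law of $M$ is invariant under orthogonal conjugation;*

(b) *$\|M-\frac{\operatorname{tr}M}{\nu-1}(I-vv^\top)\|_{[s]}=O(\epsilon_s)$, if $v^\top Mv=0$ for a deterministic unit vector $v$, and the law of $M$ is invariant under conjugation by orthogonal matrices fixing $v$;*

(c) *$\|f\|_{[s]}=O(\epsilon_s)$, if the law of $f$ is rotation invariant.*

**Proof of Lemma 2.** Replace $M$ by $QMQ^\top$, with $Q$ independent and uniform on $SO(\nu)$ or on its subgroup fixing $v$. Condition on $M$. The mean of $QMQ^\top$ is the matrix subtracted in the statement.

For unit $u,u'$, the map $Q\mapsto u^\top QMQ^\top u'$ is $2\|M\|$-Lipschitz in the Frobenius norm. It deviates from its mean by more than $t\|M\|$ with probability at most $2e^{-c\nu t^2}$ (Meckes 2019, Theorem 5.17). Take a $1/4$-net of the unit sphere on each support of size $s$. There are at most $(9e\nu/s)^{2s}$ pairs of net points, and they determine $\|\cdot\|_{[s]}$ within a factor of two. A union bound, with $t$ a large multiple of $\epsilon_s$, proves (a) and (b). The same argument for $Q\mapsto u^\top Qf$ proves (c). □

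### 2.4 Feasibility thresholds

To exclude all diagonal multipliers and all controllers at once, we construct test vectors that are orthogonal to the inputs and treat all neurons alike.

**Lemma 3.** *Let Assumption 2 hold, let $0\le h<h_\star(g)$, and set $D=W^\top-I$. There is $c>0$ such that, w.h.p., some orthogonal projector $\Xi$ satisfies $\Gamma^\top\Xi=0$ and*

$$(D\Xi)_{ii}-h\,(D\Xi D^\top)_{ii}\ge c\quad\forall i. \tag{6}$$

*On this event, for every loop (1), $\Phi(S,U,X)\succ0$ implies*

$$\operatorname{tr}\big[((1+h)X-CS)\,C^\top\Xi D^\top\big]\ge c\operatorname{tr}U. \tag{7}$$

**Proof of Lemma 3.** Fix $h'\in(h,h_\star)$, and let $\mathcal F$ be the spectral subspace of $\operatorname{Re}R$ for eigenvalues below $-h'$. Let $\Xi$ project onto $\{\xi:D\xi\in\mathcal F,\ \Gamma^\top\xi=0\}$. By Lemma 1(c), its rank is at least $\alpha\nu-m$.

For $\xi$ in this space put $\zeta=D\xi$, so that $\xi=-R^\top\zeta$. Then

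$$\zeta^\top\xi-h\|\zeta\|^2\ge(h'-h)\|\zeta\|^2\ge(h'-h)\|\xi\|^2/\|R\|^2.$$

Hence $M=D\Xi-hD\Xi D^\top$ has bounded norm, and its trace is at least a constant times $\nu$. For orthogonal $Q$, the law-preserving map $(W,\Gamma)\mapsto(QWQ^\top,Q\Gamma)$ sends $M$ to $QMQ^\top$. Lemma 2(a) with $s=1$ gives (6).

Now set $z=C^\top\xi=(W^\top\xi,0)$. By (2), $z-A^\top z=-C^\top\zeta$ and $B^\top z=-(\zeta+\xi)$. Half the quadratic form of $\Phi$ at $(-z,(1+h)\zeta,z)$ is therefore

$$\zeta^\top\big((1+h)X-CS\big)C^\top\xi-(1+h)\,\zeta^\top U(\xi-h\zeta).$$

This is positive for $\xi\ne0$. Summing over an orthonormal basis of the range of $\Xi$ and using (6) gives (7). □

**Theorem 1.** *Under Assumptions 1 and 2, each entry of the following table holds w.h.p.*

| Condition | Feasible for the free reservoir if | Infeasible for every loop (1) if |
|---|---|---|
| (G) | $g<1/\sqrt2$ | $g>1/\sqrt2$ |
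| (N) with fixed $H=hI$ | $h_\star(g)<h$ | $h_\star(g)>h$ |
| (A) | $h_\star(g)<1/\theta-1$ | $h_\star(g)>1/\theta-1$ |

**Proof of Theorem 1.** Each condition is feasible exactly when

$$\Phi\big(S,U,CS/(1+h)\big)\succ0 \tag{8}$$

is feasible, with $h=0$ for (G) and $h=1/\theta-1$ for (A). For (N), it suffices to scale $(S,U)$ down. For (A), deleting the second block row and column gives (8) with multiplier $U'$. Conversely, take $L=-CS$ and $U$ small in (A), and then scale all variables down.

If $h<h_\star$, inequalities (7) and (8) give $0\ge c\operatorname{tr}U$, which is impossible.

For the free reservoir and $|z|=1$, one has $C(zI-A)^{-1}B=I-(I-\bar zW)^{-1}$. Lemma 1(b) thus says that $\operatorname{Re}[I-C(zI-A)^{-1}B/(1+h)]\succ0$ on the unit circle. By the strict Kalman–Yakubovich–Popov lemma (Rantzer 1996), some symmetric $P$ makes

$$(Ax+Bp)^\top P(Ax+Bp)-x^\top Px+2p^\top\big(Cx/(1+h)-p\big)$$

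negative definite in $(x,p)$. Since $A$ is Schur, $P\succ0$. A Schur complement gives (8) with $S=P^{-1}$ and $U=I$. □

**Remark 1.** For $\tanh$, the smallest admissible $\theta$ is $1-\tanh1$, and (4) places the threshold of (A) at $g\approx0.864$. For $y/(1+|y|)$, it is $\theta=1/2$, with threshold $g\approx0.800$. Above these gains, the failure of (A) on wide reservoirs cannot be repaired by a better solver. The theorem is asymptotic, so it does not diagnose any particular small example.

## 3 Regional stability analysis

### 3.1 Limits of the auxiliary function and of sector narrowing

Beyond the global threshold, (N) remains feasible for large $H$. However, neither regional estimate grows with the network.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $g>1/\sqrt2$. There is a constant $c_g$ such that, w.h.p., for every loop (1) and every solution of (A) or (N), with any $H$, the inradius of $\mathcal E(S)$ is at most $c_g$. The same bound holds for the projection of $\mathcal E(S)$ onto the reservoir coordinates.*

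**Proof of Theorem 2.** Both conditions imply, for some $L$,

$$\Phi(S,U,CS+L)\succ0,\qquad\|LS^{-1/2}\|_F\le\sqrt\nu. \tag{9}$$

For (A), delete the third block row and column. For (N), take $L=-H(I+H)^{-1}CS$ and use (3).

Let $\phi=\|CS^{1/2}\|_F$. Lemma 3 with $h=0$ and the Cauchy–Schwarz inequality give

$$c\operatorname{tr}U\le\operatorname{tr}(LC^\top\Xi D^\top)\le\|D\|\sqrt\nu\,\phi.$$

The leading two-by-two block of $\Phi$ in (9) gives $2\operatorname{tr}U\ge\|CS^{1/2}+LS^{-1/2}\|_F^2$. So either $\phi\le\sqrt\nu$, or $(\phi-\sqrt\nu)^2\le2\|D\|\sqrt\nu\,\phi/c$. In both cases $\phi^2=O(\nu)$.

Let $\Pi$ project onto $\ker\Gamma^\top$, and let $S_{11}$ be the reservoir block of $S$. Since $\Pi C=[\Pi W\ \ 0]$, w.h.p.

$$\phi^2\ge\lambda_{\min}(S_{11})\big(\|W\|_F^2-m\|W\|^2\big)\ge\lambda_{\min}(S_{11})\,g^2\nu/2.$$

Hence $\lambda_{\min}(S)\le\lambda_{\min}(S_{11})=O(1)$. □

### 3.2 Regional stability analysis via sector narrowing with exceptions

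Condition (N) requires every neuron to stay in its narrowed sector. On a large ellipsoid each neuron can leave its sector, but only a few can do so at the same time. The next condition exploits this fact.

Fix $H=\operatorname{diag}(h_i)\succ0$, a number of exceptions $N\ge0$, and a memory $d\ge1$. Split $q(y)=p+w_0$, where $p$ collects the components with $|y_i|\le\bar y(h_i)$ and $w_0$ collects the others. Let $w_j$ be the value of $w_0$ from $j$ steps earlier, set to zero before the initial time. Define

$$\chi=(x,w_1,\dots,w_d),\qquad \chi^+=(Ax+Bp+Bw_0,\ w_0,\dots,w_{d-1}),\qquad\omega=(w_0,\dots,w_d),$$

and let $\bar C\chi$ be the vector with entries $y_i/\bar y(h_i)$, where $y=Cx$.

Let $\mathcal K_s$ be the cone of symmetric matrices whose quadratic form is nonnegative on $s$-sparse vectors. Such vectors satisfy $\|u\|_1^2\le s\|u\|^2$, so $\mathcal K_s$ contains the polyhedral cone

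$$\mathcal P_s=\{s\mu I+Z:\ \mu\ge0,\ Z=Z^\top,\ |Z_{ij}|\le\mu\ \ \forall i,j\}.$$

**Theorem 3.** *Let Assumption 1 hold. Suppose there exist $P\succ0$, diagonal $U_1,U_2\succeq0$, $M_1\in\mathcal K_{(d+1)N}$ and $M_2\in\mathcal K_{N+1}$ such that*

$$\chi^{+\top}P\chi^+-\chi^\top P\chi+2p^\top U_1\big(y-(I+H)p\big)+2w_0^\top U_2(y-w_0)+\omega^\top M_1\omega<0 \tag{10a}$$

*for all $(x,p,\omega)\neq0$, regarded as free variables, and*

$$\begin{bmatrix}P&\bar C^\top\\\bar C&(N+1)I-M_2\end{bmatrix}\succeq0. \tag{10b}$$

*Then the origin of (2) is locally exponentially stable. Its basin of attraction contains $\mathcal E(P_{11}^{-1})$, where $P_{11}$ is the leading $n\times n$ block of $P$.*

**Proof of Theorem 3.** We first show that $\chi^\top P\chi\le1$ forces $w_0$ to be $N$-sparse. Otherwise, $N+1$ entries of $\bar C\chi$ exceed one in modulus. Let $u$ carry their signs and vanish elsewhere. By (10b),

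$$(N+1)^2<(u^\top\bar C\chi)^2\le u^\top\bar CP^{-1}\bar C^\top u\le(N+1)^2-u^\top M_2u\le(N+1)^2,$$

which is a contradiction.

Start from $\chi=(x,0)$ with $x^\top P_{11}x\le1$. If $\chi^\top P\chi\le1$ has held up to the current time, then $\omega$ is $(d+1)N$-sparse, and the last three terms of (10a) are nonnegative. By strictness, $\chi^\top P\chi$ decreases by a fixed factor. The claim follows by induction. □

With the cones $\mathcal P$ in place of the cones $\mathcal K$, condition (10) is an LMI of size polynomial in $n$ and $d$. We call it the *LMI form* of (10). It analyses a given controller. The ellipsoid $\mathcal E(P_{11}^{-1})$ need not be invariant, since the decreasing function depends on $\chi$.

**Proposition 1.** *Every ellipsoid certified by (N) is certified by the LMI form of (10) with $N=0$.*

**Proof of Proposition 1.** Take $P=\operatorname{diag}(S^{-1},I)$, $U_1=U^{-1}(I+H)^{-1}$ and $U_2=0$. On $\omega=0$, inequality (10a) is a Schur complement of (N). It therefore holds everywhere when $M_1\in\mathcal P_0$ is a large negative multiple of $I$. The matrix $\bar CP^{-1}\bar C^\top\succeq0$ has diagonal entries at most one. Hence $M_2=I-\bar CP^{-1}\bar C^\top$ belongs to $\mathcal P_1$, and it satisfies (10b). □

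### 3.3 Size of the estimate

Call a loop *$(a,\rho)$-stable*, with $a\ge1$ and $0<\rho<1$, if $\|A^j\|\le a\rho^j$ for all $j\ge0$. The number of admissible exceptions is controlled by the Markov parameters $T_j=CA^{j-1}B$.

**Lemma 4.** *Under Assumption 1, there are $h,d,\delta,c>0$, depending only on $a,\rho,\sigma$, with the following property. Let the loop be $(a,\rho)$-stable, let $N\ge1$, and set $s=(d+1)N$.*

(a) *If $\|T_j\|_{[s]}\le\delta$ for $1\le j\le d$, then (10) has a solution with $H=hI$ and inradius at least $c\sqrt N$.*

(b) *If $s\|T_j\|_{[1]}\le\delta$ for $1\le j\le d$, the same holds for the LMI form.*

**Proof of Lemma 4.** Remove the effect of the recent exceptions from the state by setting $\eta=x-\sum_{j=1}^dA^{j-1}Bw_j$. Then

$$\eta^+=A\eta+Bp+A^dBw_d,\qquad y=C\eta+\sum_{j=1}^dT_jw_j.$$

Let $P_0=\sum_{j\ge0}(A^j)^\top A^j$, so that $I\preceq P_0\preceq a^2(1-\rho^2)^{-1}I$. For some $b=b(a,\rho)$ and all $\eta,e$,

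$$(A\eta+e)^\top P_0(A\eta+e)-\eta^\top P_0\eta\le-\tfrac12\|\eta\|^2+b\|e\|^2.$$

Set $\kappa=2(a^2+1)$ and $U_1=U_2=I$, and define $P$ and $M_1$ by

$$\chi^\top P\chi=\kappa\,\eta^\top P_0\eta+\sum_{j=1}^d\frac{d+1-j}{2d}\|w_j\|^2,\qquad \omega^\top M_1\omega=\frac{\|\omega\|^2}{4d}-2\sum_{j=1}^dw_0^\top T_jw_j.$$

The sum in $\chi^\top P\chi$ has increment $\frac12\|w_0\|^2-\frac1{2d}\sum_{j=1}^d\|w_j\|^2$. The cross terms in $M_1$ cancel those in $2w_0^\top(y-w_0)$. Since $\|C\|\le\|A\|\le a$,

$$2w_0^\top(C\eta-w_0)\le a^2\|\eta\|^2-\|w_0\|^2,\qquad 2p^\top(y-(1+h)p)\le\frac{\|y\|^2}{1+h}-(1+h)\|p\|^2.$$

Using $\|B\|=1$, the left side of (10a) is at most

$$-\|\eta\|^2-\Big(\frac1{4d}-2\kappa ba^2\rho^{2d}\Big)\|\omega\|^2-(1+h-2\kappa b)\|p\|^2+\frac{\|y\|^2}{1+h}.$$

Choose $d$ so that the factor multiplying $-\|\omega\|^2$ is at least $1/(8d)$. Since $\|y\|^2\le(d+1)a^4(\|\eta\|^2+\|\omega\|^2)$, a large $h$ then makes the expression negative definite.

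Let $\delta=1/(4d^{3/2})$. In case (a), the cross terms of $M_1$ are at most $\delta\sqrt d\,\|\omega\|^2=\|\omega\|^2/(4d)$ on $s$-sparse vectors, so $M_1\in\mathcal K_s$. In case (b), $M_1\in\mathcal P_s$ with $\mu=1/(4ds)$.

Finally, $c_1I\preceq P\preceq c_2I$, with positive constants depending only on $a,\rho$. Multiply $(P,U_1,U_2,M_1)$ by $a^2/(c_1\bar y(h)^2(N+1))$. This preserves (10a) and gives (10b) with $M_2=0$. The squared inradius is at least $c_1\bar y(h)^2(N+1)/(a^2c_2)$. □

**Theorem 4.** *Let Assumptions 1 and 2 hold and fix $(a,\rho)$. There are constants $H=hI$, $d$ and $c,c'>0$ such that, w.h.p., the following hold.*

(a) *For every $(a,\rho)$-stable loop (1), the LMI form of (10), with suitable $N$, certifies an inradius of at least $c\,(\nu/\log\nu)^{1/4}$.*

(b) *For every such loop, (10) with the exact cones $\mathcal K$ has a solution with inradius at least $c\sqrt\nu$.*

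(c) *If $g>1/\sqrt2$, every solution of the LMI form for the free reservoir, for any choice of $H,N,d$, has inradius at most $c'\nu^{1/4}$.*

**Proof of Theorem 4.** From (2), $T_1=-W+\Gamma KB$ and $T_{j+1}=WT_j+\Gamma KA^jB$. Thus

$$T_j=-W^j+\sum_{l=0}^{j-1}W^l\Gamma\,KA^{j-1-l}B.$$

Since $\Gamma^\top\Gamma\to I$ and $\|\Gamma K\|\le a+\|W\|$, the factors $KA^{j-1-l}B$ are bounded uniformly over all $(a,\rho)$-stable loops. Lemmas 1(a) and 2(a) give $\|W^j\|_{[s]}=O(\epsilon_s)$ for $1\le j\le d$. Lemma 2(c) gives the same bound for each of the $m$ columns of $W^l\Gamma$.

Hence $\|T_j\|_{[s]}=O(\epsilon_s)$, on an event that depends only on $(W,\Gamma)$. For (a), use this bound with $s=1$, and apply Lemma 4(b) with $N$ a small multiple of $\sqrt{\nu/\log\nu}$. For (b), apply Lemma 4(a) with $N$ a small multiple of $\nu$.

For (c), apply (6) to $W^\top$ with $h=h_\star/2$, so that now $D=W-I$. Let $x$ run over an orthonormal basis of the range of $\Xi$, and put $\zeta=Dx$. Then $Ax+B\zeta=x$ and $y=x+\zeta$. Both of the following substitutions in (10a) give $\chi^+=\chi$.

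First take $p=\zeta$ and $\omega=0$. Summing over the basis gives

$$\sum_i(U_1)_{ii}\big[(D\Xi)_{ii}-h_i(D\Xi D^\top)_{ii}\big]<0.$$

By (6), $h_{i_0}>h_\star/2$ for some $i_0$.

Next take $p=0$ and $\omega=(\zeta,\dots,\zeta)$. By (6), the terms containing $U_2$ have nonnegative sum. Write $M_1=(d+1)N\mu I+Z$ and $\Omega=D\Xi D^\top$. Then

$$0>\sum\omega^\top M_1\omega\ge\mu(d+1)^2\Big(N\operatorname{tr}\Omega-\sum_{i,j}|\Omega_{ij}|\Big).$$

Here $\Omega_{ii}\ge(D\Xi)_{ii}^2$ is bounded away from zero, while $\sum_{i,j}|\Omega_{ij}|\le\nu^{3/2}\|\Omega\|$. So $N=O(\sqrt\nu)$.

Since $M_2$ has nonnegative diagonal, (10b) gives $|W_{i_0,:}x|\le\bar y(h_\star/2)\sqrt{N+1}$ on the certified ellipsoid. W.h.p. all rows of $W$ have norm at least $g/2$, and (c) follows. □

**Remark 2.** By Lemma 1(a), parts (a) and (b) cover the free reservoir. They also cover integral action. Let $m=1$ and $x_c^+=x_c-W_yx_s$, and suppose that $\|W_y\|$ and $1/|g_0|$ are bounded, where $g_0=W_yR\Gamma$ is the static gain. Put $\xi=x_c-W_yRx_s$ and choose $Kx=\xi/g_0$. The linearized dynamics are then $x_s^+=Wx_s+\Gamma\xi/g_0$ and $\xi^+=0$, so w.h.p. the loop is $(a,\rho)$-stable with fixed constants.

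## 4 Computational limits of regional stability analysis

By Theorem 4(b), the basin is much larger than the LMI estimate. We now show that, under a hardness conjecture, no efficient method closes this gap. Algorithm 1 turns a sparse direction of low variance in Gaussian data into a spurious equilibrium. Computations are in real arithmetic, with Gaussian sampling and symmetric eigendecomposition counted as polynomial-time operations.

**Algorithm 1** (construction of a reservoir from data). The input is $Y\in\mathbb R^{(\nu-\ell)\times\nu}$ of full row rank, with $\ell=\lfloor\alpha\nu\rfloor$.

1. Draw $W_0$ as in Assumption 2, independently of $Y$.
2. Let $\mathcal F$ be spanned by eigenvectors for the $\ell$ smallest eigenvalues of $\operatorname{Re}[(I-W_0)^{-1}]$.
3. Draw $O$ uniformly among the orthogonal matrices with $O\mathcal F=\ker Y$.
4. Return $W=OW_0O^\top$.

**Theorem 5.** *Let Assumption 1 hold and let $1/\sqrt2<g<1$. There are $\alpha,\beta_0\in(0,1)$ and $c>0$ such that the following hold.*

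(a) *If the rows of $Y$ are independent $\mathcal N(0,I)$ vectors, then $W$ has the law in Assumption 2.*

(b) *Let $v$ have exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$, with $1\le k=o(\nu)$. Let $\beta\in[\beta_0,1]$, possibly depending on $\nu$. If the rows of $Y$ are independent $\mathcal N(0,I-\beta vv^\top)$ vectors, then w.h.p. $x^+=\sigma(Wx)$ has an equilibrium with $0<\|x\|\le c\sqrt k$.*

**Proof of Theorem 5.** Suppose an orthogonal matrix $Q$ preserves the law of the rows of $Y$. Then $QO$ and $O$ have the same law given $W_0$. In case (a), $O$ is therefore Haar distributed and independent of $W_0$, which proves the claim. In case (b), the law of $W$ is invariant under conjugation by orthogonal matrices fixing $v$. The rest of the proof concerns (b).

*The static gain along $v$ exceeds one.* Set $h=h_\star(g)/3$, and take $\alpha$ from Lemma 1(c) applied to $2h$. Let $R=(I-W)^{-1}$ and $T=I-R=-WR$. Since $W$ is conjugate to $W_0$, w.h.p. $\|R\|,\|T\|\le\gamma$ for a constant $\gamma\ge1$, and $u^\top Ru\le-2h\|u\|^2$ on $\ker Y$.

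The restriction of $Y$ to $v^\perp$ is a standard Gaussian matrix. Its least singular value is w.h.p. at least $\sqrt{\nu-1}-\sqrt{\nu-\ell}-o(\sqrt\nu)\ge\alpha\sqrt\nu/2$ (Davidson and Szarek 2001, Theorem II.13). The same bound holds for $Y$, because $YY^\top\succeq Y(I-vv^\top)Y^\top$. Also, $\|Yv\|^2\le(1-\beta)\nu$ w.h.p. Hence

$$\operatorname{dist}(v,\ker Y)\le\delta:=2\sqrt{1-\beta_0}/\alpha .$$

For $\beta_0$ close to one, $v^\top Rv\le-2h(1-\delta^2)+\gamma(2\delta+\delta^2)\le-h$. Thus

$$\tau:=v^\top Tv\in[1+h,\gamma].$$

*The remaining sparse gains vanish.* Let $T_\circ=T-\tau vv^\top$ and $s=\lceil\sqrt{k\nu}\,\rceil$, so that $k/s\to0$ and $s/\nu\to0$. As $T=-\sum_{j\ge1}W^j$, Lemma 1(a) for $W_0$ gives $\operatorname{tr}T/\nu\to0$ in probability. By Lemma 2(b), w.h.p.

$$\|T_\circ\|_{[s]}=o(1),\qquad\|T_\circ\|\le2\gamma. \tag{11}$$

*Construction of the equilibrium.* We solve $y=Tq(y)$. Choose constants $0<a_-<1<a_+$ with

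$$\gamma\,q(a_-)\le a_-/2,\qquad(1+h)\,q(a_+)\ge a_++1.$$

Set $\eta=a_-/(4\gamma)$ and $b=2\gamma(a_++1)$, and define the compact convex set

$$\mathcal D=\{f:\ \|f\|\le b\sqrt k,\ \ \|f\|_{[s]}\le\eta\sqrt k\}.$$

For $(a,f)\in[a_-,a_+]\times\mathcal D$, put $y=a\sqrt k\,v+f$. Then

$$Tq(y)=a'\sqrt k\,v+f',\qquad a'=\tau\,v^\top q(y)/\sqrt k,\qquad f'=T_\circ q(y).$$

Let $J$ consist of the support of $v$ and the indices of the $s-k$ largest remaining $|f_i|$. Since $q$ is odd and 1-Lipschitz, $q(y)-q(a)\sqrt k\,v$ has norm at most $\eta\sqrt k$ on $J$. Outside $J$, one has $|y_i|=|f_i|\le b\sqrt{k/(s-k)}\to0$. As $q'(0)=0$, the vector $q(y)$ has norm $o(\sqrt k)$ there, uniformly in $(a,f)$.

So $q(y)$ is an $s$-sparse vector of norm at most $(a_++\eta)\sqrt k$, plus a remainder of norm $o(\sqrt k)$. By (11), $f'\in\mathcal D$ for large $\nu$. Moreover, $|a'-\tau q(a)|\le a_-/4+o(1)$. It follows that $a'<a$ when $a=a_-$, and $a'>a$ when $a=a_+$.

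Apply Brouwer's theorem to the continuous map

$$(a,f)\mapsto\big(\operatorname{proj}_{[a_-,a_+]}(2a-a'),\ f'\big).$$

The two strict inequalities exclude fixed points with $a=a_\pm$. A fixed point therefore has $a'=a$ and $f'=f$, that is, $y=Tq(y)$. It satisfies $y\ne0$, because $v^\top y\ge(a_--\eta)\sqrt k>0$.

Finally, set $x=\sigma(y)=y-q(y)=-Rq(y)$. Then $Wx=Tq(y)=y$, so $x=\sigma(Wx)$, and $0<\|x\|\le\|y\|\le(a_++b)\sqrt k$. □

Theorem 5 is unconditional. Its algorithmic consequence requires the following conjecture.

**Assumption 3** (hardness of negatively spiked sparse PCA). Fix any $\alpha\in(0,1)$, $\beta\in(1/2,1)$ and $\varepsilon\in(0,1/2)$, and let $k=\nu^{1/2+\varepsilon}$. Let $u$ have independent entries equal to $\pm k^{-1/2}$ with probability $k/(2\nu)$ each, and zero otherwise. Replace $u$ by zero in the rare event $\beta\|u\|^2>1$. No randomized polynomial-time test distinguishes $\lceil(1-\alpha)\nu\rceil$ samples of $\mathcal N(0,I)$ from as many samples of $\mathcal N(0,I-\beta uu^\top)$ with both error probabilities tending to zero.

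Ding et al. (2021, Theorem 2.3) support this conjecture by a lower bound against polynomial tests of degree $o(k^2/\nu)$.

A *certifier* is an algorithm that, for every $W$, returns $r(W)\in[0,\infty]$ such that all solutions of $x^+=\sigma(Wx)$ starting from $\|x\|<r(W)$ converge to zero. It may use any method.

**Corollary 1.** *Let Assumptions 1–3 hold with $g>1/\sqrt2$, and let $\varepsilon>0$. No polynomial-time certifier achieves $r(W)\ge\nu^{1/4+\varepsilon}$ w.h.p. In particular, none certifies global stability w.h.p.*

**Proof of Corollary 1.** We may assume $\varepsilon<1/2$. Take $\alpha,\beta_0$ from Theorem 5 and $\beta\in(\max\{\beta_0,1/2\},1)$. Run Algorithm 1 on the samples, and declare them unspiked exactly when $r(W)\ge\nu^{1/4+\varepsilon}$.

Unspiked samples are classified correctly w.h.p., by Theorem 5(a). For spiked samples, w.h.p. $u$ has $(1+o(1))k$ nonzero entries and $\beta\|u\|^2\in[\beta_0,1]$. Theorem 5(b), with $v=u/\|u\|$, gives a nonzero equilibrium of norm $O(\nu^{1/4+\varepsilon/2})$. This norm bounds $r(W)$, so these samples are also classified correctly w.h.p. That contradicts Assumption 3. □

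## 5 Conclusions

For wide Gaussian ESNs with a common odd sigmoid, the sector conditions change behaviour at gain $1/\sqrt2$. Below it, the global LMI certifies the free reservoir. Above it, the auxiliary function and sector narrowing certify only a bounded radius, for any linear controller.

Allowing some neurons to leave the sector raises the radius to order $(\nu/\log\nu)^{1/4}$ for uniformly stable loops. The proof gives the certificate explicitly, from one Lyapunov equation and finitely many Markov parameters. Under Assumption 3, both the threshold $1/\sqrt2$ and the exponent $1/4$ are optimal among polynomial-time methods for the free reservoir.

The constants have not been optimized, and no numerical gain is claimed at moderate widths, where Proposition 1 guarantees only that the new condition is no worse than sector narrowing. Removing the logarithm and finding a version of (10) that is convex in the controller gain remain open.

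## References

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*. arXiv:1902.07324.

Barabanov, N. E. and Prokhorov, D. V. (2002). Stability analysis of discrete-time recurrent neural networks. *IEEE Trans. Neural Netw.* 13.

Buehner, M. and Young, P. (2006). A tighter bound for the echo state property. *IEEE Trans. Neural Netw.* 17.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. R. G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review* 49.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021). The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inf. Theory* 67. arXiv:2005.11270.

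Gokhale, A., Proskurnikov, A. V., Kawano, Y. and Bullo, F. (2026). Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

Gomes da Silva, J. M. and Tarbouriech, S. (2005). Antiwindup design with guaranteed regions of stability: an LMI-based approach. *IEEE Trans. Autom. Control* 50.

Haagerup, U., Kemp, T. and Speicher, R. (2010). Resolvents of R-diagonal operators. *Trans. Amer. Math. Soc.* 362. arXiv:0811.3125.

Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.

Junnarkar, N., Seiler, P. and Arcak, M. (2026). Polynomial constraints for robustness analysis of nonlinear systems. arXiv:2604.01198.

La Bella, A., Farina, M., D'Amico, W. and Zaccarian, L. (2024). Regional stability conditions for recurrent neural network-based control systems. arXiv:2409.15792.

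Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Rantzer, A. (1996). On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.* 28.

Ravasio, D., La Bella, A., Farina, M. and Ballarino, A. (2025). Recurrent neural network-based robust control systems with regional properties and application to MPC design. arXiv:2506.20334.

Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields* 131.

Yin, H., Seiler, P. and Arcak, M. (2022). Stability analysis using quadratic constraints for systems with neural network controllers. *IEEE Trans. Autom. Control* 67.

Zhang, B., Miller, D. J. and Wang, Y. (2012). Nonlinear system modeling with random matrices: echo state networks revisited. *IEEE Trans. Neural Netw. Learn. Syst.* 23.
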